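\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{List Reconstruction with Larger Lists\\ in the Linear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of reads needed to reconstruct a codeword up to a list of size $m-1$ is determined by the largest intersection of $m$ Hamming balls of radius $r$ whose centers are at distance at least $k$. For $r=\alpha n$ and $k=\beta n$, Vu, Wang and Vu found the exponential rate of this quantity for three binary balls. We determine it up to a constant factor for every fixed number of balls and every fixed alphabet. In the interior of the nontrivial range of $(\alpha,\beta)$ it is $\Theta(n^{-m/2}e^{nf})$, where $f$ is the minimum of an explicit convex function of one variable. For binary words with $\beta<2/m$ and $\beta/2<\alpha<1/2$, we find its exact value for large $n$. We also show that the rate formula persists for subexponentially many balls, away from the boundary of the range. For binary codes beyond the Johnson radius, this locates the read rate at which the worst-case list size falls from exponential to constant.
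\end{abstract}

\section{Introduction}
Let $\Sigma=\{0,\ldots,q-1\}$. We write $d$ for the Hamming distance on $\Sigma^n$ and $B_r(x)$ for the ball of radius $r$ about $x$. Call a tuple $X=(x_1,\ldots,x_m)$ of words \emph{admissible} if its pairwise distances are at least $k$, and put
\begin{gather*}
I_r(X)=\big|B_r(x_1)\cap\cdots\cap B_r(x_m)\big|,\\
N_r^{(n)}(q,m,k)=\max_{X\text{ admissible}} I_r(X).
\end{gather*}
The maximum is $0$ if there is no admissible tuple.

In Levenshtein's reconstruction problem~\cite{Lev}, a word from a code of minimum distance $k$ is read several times, with at most $r$ substitutions in each read. The least number of distinct reads that always leaves at most $m-1$ candidates is $N_r^{(n)}(q,m,k)+1$. Yaakobi and Bruck~\cite{YB} met the same quantity in the study of associative memories.

For two balls, Levenshtein~\cite{Lev} gave an exact formula. The linear regime, in which $r$ and $k$ are proportional to $n$, was examined by Jiang and Vardy~\cite{JV}, Vu and Wu~\cite{VW}, and Kim, Liu and Tran~\cite{KLT}. Kougang-Yombi and H\k{a}z{\l}a~\cite{KH} recently analyzed the $q$-ary two-ball exponent.

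Most results on more balls assume that $n$ is large compared with $r$ and $k$. Yaakobi and Bruck~\cite{YB} treated three binary balls. Junnila, Laihonen and Lehtil\"a~\cite{JLL} showed that binary centers with disjoint supports are optimal for $k=2t-1$ and $3\le m\le r-t+2$. Their theorem requires a length larger than $(r-t)^2$, so it does not reach the linear regime. With Padavu Devaraj~\cite{JLLP}, they gave a formula for the intersection of any given $q$-ary balls, and found the optimal triples for constant $r$ and $k$. In the linear regime, Vu, Wang and Vu~\cite{VWV} proved that $N_{\alpha n}^{(n)}(2,3,\beta n)=e^{(f_3(\alpha,\beta)+o(1))n}$, where $f_3$ is a constrained maximum over two variables. Their argument uses the fact that the pairwise distances of a binary triple determine its intersection size. This fails for four binary balls and for three nonbinary balls; see~\cite{JLLP}.

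In this paper, we extend the theorem of~\cite{VWV} to all fixed $q,m\ge2$ and replace its factor $e^{o(n)}$ by the correct power of $n$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation*}
N_{\alpha n}^{(n)}(q,m,\beta n)=\Theta\big(n^{-m/2}e^{nf_{q,m}(\alpha,\beta)}\big).
\end{equation*}
It holds when $\beta$ is strictly between $0$ and the Plotkin limit for $m$ words, and $\alpha$ is strictly between the Johnson radius for $m$ words and $1-1/q$. The rate $f_{q,m}$ is given by~\eqref{eq:f}. For $q=2$, $m\ge3$ and $\beta<2/m$ in this range, Theorem~\ref{thm:exact} shows that the configuration of~\cite{JLL} remains exactly optimal for large $n$, and gives the leading constant. Theorem~\ref{thm:growing} allows $m$ to grow. At a fixed distance from the boundary of the range, it determines the logarithm of the maximum to within $O(\sqrt{n\log m})$.

Our approach is to weight each word exponentially by its total distance to the centers. The total weight factors over the coordinates, so the centers can be optimized one coordinate at a time. A local estimate then accounts for the $m$ separate distance constraints. Combining exponential tilting with local estimates is the method of Bahadur and Ranga Rao~\cite{BR}, and we use the Bernoulli part decomposition of McDonald~\cite{McD}. The work here lies in optimizing over the centers and in showing that nearly optimal centers give a nondegenerate distribution.

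We also evaluate the rate. It strictly decreases when a ball is added, as observed numerically in~\cite{VWV} for two and three binary balls. For three nonbinary balls, the optimal structure changes with the radius. For binary codes, the limit $m\to\infty$ gives the threshold between constant and exponential list size. Finally, we find the order of growth in the critical window considered in~\cite{VWV}, for all fixed $m\ge3$ and $\beta\le2/m$.

\section{Problem Setup and Column Reduction}

Throughout, $\theta=1-1/q$, logarithms are natural, and $H$ denotes entropy, with $H(\tau)$ the binary entropy function. Unless stated otherwise, $\alpha=r/n$ and $\beta=k/n$.

We view $X$ as an $m\times n$ matrix with columns $c_1,\ldots,c_n$. For a column $c\in\Sigma^m$, let $\nu_a$ be the multiplicity of the symbol $a$. The fraction of pairs of rows separated by $c$ is
\begin{equation}\label{eq:D}
D(c)=\frac{m^2-\sum_a\nu_a^2}{m(m-1)}\le\frac{m\theta}{m-1}.
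\end{equation}
The average distance between the centers is $\bar d=\sum_jD(c_j)$.

The \emph{weight} of $c$ is $w(c)=m-\max_a\nu_a$. It lies between $0$ and $W=m-\lceil m/q\rceil$. Call $c$ \emph{standard} if, after one largest multiplicity is removed, the other $q-1$ differ by at most one. Every binary column is standard. Standard columns of weight $w$ exist for $0\le w\le W$, and they maximize $D$ among columns of that weight. Denote their value of $D$ by $\beta_w$.

One passes from weight $w$ to weight $w+1\le W$ by moving an entry from a most frequent symbol to a least frequent one. Hence $\beta_0=0$ and
\begin{equation*}
\beta_{w+1}-\beta_w=\frac{2\,(m-w-1-\lfloor w/(q-1)\rfloor)}{m(m-1)}.
\end{equation*}
These differences are positive and decreasing. The piecewise linear function $J$ with $J(\beta_w)=w/m$ is therefore increasing and convex on $[0,\beta_W]$. In particular, $\beta_1=2/m$, and $J(\beta)=\beta/2$ for $\beta\le2/m$.

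The usual Plotkin and Johnson averaging arguments~\cite{Joh} delimit the parameters. If $\beta>\beta_W$, no tuple is admissible. If $X$ is admissible, then every word $y$ satisfies
\begin{equation*}
\frac1m\sum_i d(y,x_i)\ge\sum_j\frac{w(c_j)}m\ge\sum_jJ(D(c_j))\ge nJ(\beta),
\end{equation*}
so the intersection is empty when $\alpha<J(\beta)$. We will see that the rate is $\log q$ when $\alpha\ge\theta$ and $0<\beta<\beta_W$. We therefore work in the open convex region
\begin{equation*}
\cR_{q,m}=\{(\alpha,\beta):0<\beta<\beta_W,\ J(\beta)<\alpha<\theta\}.
\end{equation*}

For $\lambda\ge0$, write $z=e^{-\lambda}$ and define
\begin{gather*}
Z_c=\sum_{a\in\Sigma}z^{m-\nu_a},\qquad P_c(a)=z^{m-\nu_a}/Z_c,\\
\rho_c=\sum_aP_c(a)(1-\nu_a/m).
\end{gather*}
As a function of $\lambda$, $\log Z_c$ has derivative $-m\rho_c$. Its second derivative is the variance of $\nu_a$ under $P_c$, which lies in $[0,m^2/4]$. Since $\rho_c=\theta$ at $\lambda=0$,
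\begin{equation}\label{eq:rho}
\theta-m\lambda/4\le\rho_c\le\theta.
\end{equation}
For a standard column of weight $w$ we write $Z_w,P_w,\rho_w$. If $w=(q-1)a+b$ with $0\le b<q-1$, then
\begin{equation*}
Z_w=z^w+bz^{m-a-1}+(q-1-b)z^{m-a}.
\end{equation*}
For $\lambda>0$, strict convexity of the exponential gives $Z_0>Z_1>\cdots>Z_W$. Finally, let
\begin{equation}\label{eq:E}
E_\lambda(\beta)=\max\Big\{\sum_wp_w\log Z_w:\ \sum_wp_w\beta_w=\beta\Big\},
\end{equation}
where $p$ ranges over probability vectors on $\{0,\ldots,W\}$. This is the upper concave envelope of the $W+1$ points $(\beta_w,\log Z_w)$.

The next lemma shows that other columns are never useful. The shape of a standard column is a discrete counterpart of the maximizers in the mean-field Potts model~\cite{EW}.

\begin{lemma}[Extremal columns]\label{lem:col}
Let $\lambda>0$. Every column satisfies $\log Z_c\le E_\lambda(D(c))$, with strict inequality if $c$ is not standard.
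\end{lemma}

\begin{proof}
A nonstandard column $c$ has three symbols with multiplicities $A\ge B\ge C+2$. Move one entry from the second symbol to the first to obtain $c^+$, or to the third to obtain $c^-$. Put $u=A-B+1\ge1$ and $v=B-C-1\ge1$. By~\eqref{eq:D}, the two moves change $D$ by $-u/\binom m2$ and $v/\binom m2$, so
\begin{equation*}
vD(c^+)+uD(c^-)=(u+v)D(c).
\end{equation*}
Let $\xi=(e^{\lambda B}-e^{\lambda(B-1)})/\sum_ae^{\lambda\nu_a}\in(0,1)$ and $\phi(s)=\log(1-\xi+\xi e^{\lambda s})$. The two moves change $\log Z_c$ by $\phi(u)$ and $\phi(-v)$. As $\phi$ is strictly convex and $\phi(0)=0$,
\begin{equation*}
v\log Z_{c^+}+u\log Z_{c^-}>(u+v)\log Z_c.
\end{equation*}
Now maximize the mean of $\log Z$ over all distributions on $\Sigma^m$ with a prescribed mean of $D$. The two displays show that a maximizer uses only standard columns, so the maximum is given by~\eqref{eq:E}. Comparing it with a point mass proves both claims.
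\end{proof}

\section{Tilting and Counting Sphere Intersections}

\subsection{The rate function}

For $(\alpha,\beta)\in\cR_{q,m}$, define
\begin{equation}\label{eq:f}
f_{q,m}(\alpha,\beta)=\min_{\lambda\ge0}\big\{m\alpha\lambda+E_\lambda(\beta)\big\}.
\end{equation}
We abbreviate this to $f$ when the parameters are clear.

\begin{lemma}[Saddle point]\label{lem:saddle}
The minimum in~\eqref{eq:f} is attained. Every minimizer satisfies
\begin{equation}\label{eq:lam}
4(\theta-\alpha)\le m\lambda\le\frac{\log q}{\alpha-J(\beta)},
\end{equation}
and admits a maximizer $p$ in~\eqref{eq:E} such that
\begin{equation}\label{eq:saddle}
\sum_wp_w\rho_w=\alpha,\qquad f=\sum_wp_wH(P_w).
\end{equation}
Moreover, $f$ is concave on $\cR_{q,m}$ and $0\le f\le\log q$.
\end{lemma}

\begin{proof}
Let $g(\lambda)=m\alpha\lambda+E_\lambda(\beta)$. It is the maximum of finitely many smooth convex functions, one for each vertex of the polytope in~\eqref{eq:E}. At $0$, all of them have value $\log q$ and derivative $m(\alpha-\theta)<0$. Taking $p$ on two adjacent weights and using $Z_w\ge z^w$ gives $g(\lambda)\ge m\lambda(\alpha-J(\beta))$. Hence a minimizer exists, is positive, and obeys the upper bound in~\eqref{eq:lam}. This also gives $0\le f\le\log q$.

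At a minimizer, $0$ is a convex combination of the derivatives of the functions attaining the maximum. The same combination of vertices is a maximizer $p$ with $\sum_wp_w\rho_w=\alpha$. The lower bound in~\eqref{eq:lam} now follows from~\eqref{eq:rho}, and the entropy formula from $H(P_w)=\log Z_w+m\lambda\rho_w$. Finally, $f$ is a minimum of concave functions of $(\alpha,\beta)$.
\end{proof}

Until Section~\ref{sec:growing}, we fix $q$, $m$ and a compact set $\cK\subset\cR_{q,m}$, and assume that $(\alpha,\beta)\in\cK$. Asymptotic estimates are for $n\to\infty$ and are uniform on $\cK$. We take $(\lambda,p)$ from Lemma~\ref{lem:saddle}. By~\eqref{eq:lam}, $z$ stays in a compact subset of $(0,1)$.

\subsection{From balls to spheres}

Given $X$, let $Y$ be a random word with independent coordinates $Y_j\sim P_{c_j}$, and let $S=(d(Y,x_i))_{i=1}^m$. Then
\begin{equation*}
\Pr(Y=y)=z^{\sum_id(y,x_i)}\Big/\prod_jZ_{c_j}.
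\end{equation*}
This probability is constant on each intersection of $m$ spheres about the centers. Write the radii of the spheres as $r\one-u$, where $\one$ is the all-one vector. Summing over $u$ gives
\begin{equation}\label{eq:id}
I_r(X)=e^{nf-\Delta(X)}\,T(X),
\end{equation}
where
\begin{align}
\Delta(X)&=nE_\lambda(\beta)-\sum_j\log Z_{c_j},\nonumber\\
T(X)&=\sum_{u\in\mathbb Z_{\ge0}^m}z^{u_1+\cdots+u_m}\Pr(S=r\one-u)\le1.\label{eq:T}
\end{align}

We call $\Delta(X)$ the \emph{defect} of $X$. Let $\ell(s)=E_\lambda(\beta)-\mu(s-\beta)$ be a supporting line of $E_\lambda$ at $\beta$. Then
\begin{equation}\label{eq:defect}
\Delta(X)=\sum_j\big(\ell(D(c_j))-\log Z_{c_j}\big)+\mu(\bar d-k).
\end{equation}
Since $1-p_0\ge\beta$, we have $E_\lambda(\beta)\le\log Z_0-\beta\log(Z_0/Z_1)$. Together with $\ell(0)\ge\log Z_0$, this gives $\mu\ge\log(Z_0/Z_1)$, which is bounded away from $0$.

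For admissible $X$, every term in~\eqref{eq:defect} is nonnegative by Lemma~\ref{lem:col}. Thus $\Delta(X)\ge0$, and
\begin{equation}\label{eq:dist}
k\le d(x_i,x_{i'})\le k+O(\Delta(X))\qquad(i\ne i').
\end{equation}

\subsection{Estimating the sphere intersections}

For a column $c$, let $\chi_a\in\{0,1\}^m$ indicate the rows containing $a$. The vectors $\chi_a-\chi_b$ with $a\ne b$ are the \emph{steps} of $c$. Changing $Y_j$ from $a$ to $b$ adds the corresponding step of $c_j$ to $S$.

\begin{lemma}[Spanning steps]\label{lem:span}
There is $\gamma>0$ with the following property. If all pairwise distances in $X$ are $k+O(\log n)$ and $n$ is large, then the steps of the columns occurring at least $\gamma n$ times span $\mathbb R^m$.
\end{lemma}

\begin{proof}
By~\eqref{eq:D} and compactness, there is $\delta>0$ such that $\min\{\beta,m\theta-(m-1)\beta\}\ge\delta$ on $\cK$. Take $\gamma=\delta/(2mq^m)$. Suppose that a unit vector $u$ is orthogonal to all the steps in question. Put $\sigma=\sum_iu_i$ and
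\begin{equation*}
Q_c=\sum_a\langle u,\chi_a\rangle^2-\sigma^2/q.
\end{equation*}
Every column has $Q_c\le m$. For a column occurring at least $\gamma n$ times, the $q$ inner products all equal $\sigma/q$, so $Q_c=0$. Hence $\sum_jQ_{c_j}\le\delta n/2$. On the other hand,
\begin{align*}
\sum_jQ_{c_j}&=\sum_{i,i'}u_iu_{i'}\big(n-d(x_i,x_{i'})\big)-n\sigma^2/q\\
&=n\big(\beta+(\theta-\beta)\sigma^2\big)+O(\log n).
\end{align*}
As $0\le\sigma^2\le m$, this is at least $\delta n-O(\log n)$, a contradiction.
\end{proof}

\begin{lemma}[Local estimate]\label{lem:local}
Suppose that all pairwise distances in $X$ are $k+O(\log n)$. Then $\max_s\Pr(S=s)$ and $T(X)$ are $O(n^{-m/2})$. If also $\EE S=r\one+O(1)$, then $T(X)=\Theta(n^{-m/2})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:span}, there are linearly independent steps $v_1,\ldots,v_m$ and disjoint sets $A_1,\ldots,A_m$ of $\lfloor\gamma n/m\rfloor$ coordinates each, such that $v_l=\chi_{a_l}-\chi_{b_l}$ for every column in $A_l$.

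Every symbol has probability at least $\xi=z^m/q$ at every coordinate. We may therefore generate $Y_j$ for $j\in A_l$ as follows. With probability $\xi$, mark $j$ and choose between $a_l$ and $b_l$ by a fair coin. Otherwise, draw $Y_j$ from the residual distribution. Let $\mathcal F$ record the marks and all unmarked coordinates. Given $\mathcal F$,
\begin{equation*}
S=U+\sum_{l=1}^mG_lv_l,
\end{equation*}
where $U$ is fixed, the $G_l\sim\mathrm{Bin}(M_l,1/2)$ are independent, and $M_l$ is the number of marks in $A_l$. Except with probability $e^{-\Omega(n)}$, all $M_l$ are at least $\xi|A_l|/2$.

Given $\mathcal F$, the value of $S$ determines every $G_l$. Since each value of $G_l$ has probability $O(M_l^{-1/2})$, we get $\Pr(S=s)=O(n^{-m/2})$. The bound on $T(X)$ follows by summing the geometric series in~\eqref{eq:T}.

For the lower bound, note that
\begin{equation*}
\EE\big\|\EE[S\mid\mathcal F]-\EE S\big\|^2\le\sum_i\operatorname{Var}S_i\le mn/4.
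\end{equation*}
So with probability at least $1/2$, all $M_l$ are $\Omega(n)$ and $\|\EE[S\mid\mathcal F]-\EE S\|\le\sqrt{mn}$. Fix such an outcome. Solve $U+\sum_lg_lv_l=(r-m)\one$ over the reals, and round each $g_l$ to a nearest integer. The steps have entries in $\{0,\pm1\}$, so the resulting point lies in $[r-2m,r]^m$.

There are only finitely many possible bases $(v_l)$, and $\EE[S\mid\mathcal F]=U+\sum_lM_lv_l/2$. Hence $g_l=M_l/2+O(\sqrt n)$. By Stirling's formula, the event that $G_l=g_l$ for all $l$ has conditional probability $\Omega(n^{-m/2})$. Its weight in~\eqref{eq:T} is at least $z^{2m^2}$, which proves the lower bound.
\end{proof}

\section{Intersection Size for $m$ Balls}

\subsection{Main theorem: order of growth}

\begin{theorem}[Largest intersection of $m$ balls]\label{thm:main}
Fix $q,m\ge2$, and let $(\alpha,\beta)=(r/n,k/n)\in\cR_{q,m}$. Then $N_r^{(n)}(q,m,k)\le e^{nf_{q,m}(\alpha,\beta)}$ for every $n$. As $n\to\infty$, uniformly on compact subsets of $\cR_{q,m}$,
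\begin{equation*}
N_r^{(n)}(q,m,k)=\Theta\big(n^{-m/2}e^{nf_{q,m}(\alpha,\beta)}\big).
\end{equation*}
Every admissible $X$ within a constant factor of the maximum has $\Delta(X)=O(1)$. In particular, its pairwise distances are $k+O(1)$, and all but $O(1)$ of its columns are standard.
\end{theorem}

\begin{proof}
The first claim follows from~\eqref{eq:id}, because $\Delta\ge0$ and $T\le1$. Let $X$ be admissible. If $\Delta(X)\ge m\log n$, then $I_r(X)\le n^{-m}e^{nf}$. Otherwise,~\eqref{eq:dist} and Lemma~\ref{lem:local} give
\begin{equation*}
I_r(X)=O\big(n^{-m/2}e^{nf-\Delta(X)}\big).
\end{equation*}
This proves the upper bound.

For the lower bound, let a \emph{$w$-block} consist of the $m!$ row permutations of a standard column of weight $w$, counted with repetition. By symmetry, it contributes $m!\beta_w$ to every pairwise distance and $m!\rho_w$ to every $\EE S_i$. Put $A=(W+1)m!/(\beta_W-\beta)$ and
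\begin{equation*}
n_w=(n-A)p_w\ \ (w<W),\qquad n_W=(n-A)p_W+A.
\end{equation*}
Then $\sum_wn_w=n$ and $\sum_wn_w\beta_w=k+(W+1)m!$. Take $\lfloor n_w/m!\rfloor$ $w$-blocks for each $w$, and fill the remaining $O(1)$ coordinates with constant columns. Rounding reduces each distance by at most $(W+1)m!$, so the resulting $X$ is admissible.

This tuple has $np_w/m!+O(1)$ $w$-blocks. Its distances are therefore $k+O(1)$, its defect is $O(1)$, and $\EE S=r\one+O(1)$ by~\eqref{eq:saddle}. Lemma~\ref{lem:local} and~\eqref{eq:id} give the lower bound.

Comparing the two bounds shows that a nearly optimal tuple has bounded defect. The claim on distances is~\eqref{eq:dist}. By Lemma~\ref{lem:col} and compactness in $\lambda$, each nonstandard column contributes at least a positive constant to~\eqref{eq:defect}. This proves the last claim.
\end{proof}

By~\eqref{eq:rho}, $f\ge\log q-m\lambda(\theta-\alpha)$. So~\eqref{eq:lam} gives $f\to\log q$ as $\alpha\uparrow\theta$. By monotonicity in $r$, the rate is $\log q$ for all $\alpha\ge\theta$ when $0<\beta<\beta_W$.

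\subsection{The binary case: exact value}

For $q=2$, we have $Z_w=z^w+z^{m-w}$ and $\beta_w=w(m-w)/\binom m2$. With $x=m\lambda/2$ and $s_w=1-2w/m$,
\begin{equation}\label{eq:cosh}
Z_w=2e^{-x}\cosh(xs_w),\quad s_w^2=1-2(1-1/m)\beta_w.
\end{equation}
For $x>0$, the function $y\mapsto\log\cosh(x\sqrt y)$ is strictly concave, since $\tanh(v)/v$ is strictly decreasing for $v>0$. Hence every point $(\beta_w,\log Z_w)$ is a vertex of the envelope. If $\beta=(1-\xi)\beta_w+\xi\beta_{w+1}$ with $0\le\xi\le1$, then
\begin{multline}\label{eq:binary}
f_{2,m}(\alpha,\beta)=\min_{0<z\le1}\big\{(1-\xi)\log(z^w+z^{m-w})\\
+\xi\log(z^{w+1}+z^{m-w-1})-m\alpha\log z\big\}.
\end{multline}

Now let $m\ge3$ and $\beta<2/m$, so that $w=0$ and $\xi=m\beta/2$. Put
\begin{equation*}
\tau_0=\frac{z^m}{1+z^m},\qquad\tau_1=\frac{z^{m-2}}{1+z^{m-2}}.
\end{equation*}
Then~\eqref{eq:saddle} reads
\begin{align*}
\alpha&=\beta/2+(1-m\beta/2)\tau_0+(m-2)\beta\tau_1/2,\\
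f&=(1-m\beta/2)H(\tau_0)+(m\beta/2)H(\tau_1).
\end{align*}
The first equation has a unique solution $z\in(0,1)$, because its right side increases from $\beta/2$ to $1/2$. For $m=3$, the optimization problem of~\cite{VWV} thus reduces to the cubic
\begin{equation*}
(2-2\alpha-\beta)z^3-\beta z^2+\beta z=2\alpha-\beta.
\end{equation*}

Define $V_0=(1-m\beta/2)\tau_0(1-\tau_0)$, $V_1=\beta\tau_1(1-\tau_1)/2$, and
\begin{equation*}
K=\big((2\pi)^mV_1^{m-1}(mV_0+(m-2)^2V_1)\big)^{-1/2}.
\end{equation*}
Let $X^\star$ consist of $m$ binary words with disjoint supports of size $t$. Counting the ones of a word inside and outside these supports gives
\begin{equation*}
I_r(X^\star)=\sum\binom{n-mt}{a_0}\prod_{i=1}^m\binom t{a_i},
\end{equation*}
summed over all $a_0,\ldots,a_m\ge0$ with $\sum_{l=0}^ma_l-2a_i\le r-t$ for $1\le i\le m$.

\begin{theorem}[Exact binary maximum]\label{thm:exact}
Fix $m\ge3$. Let $(\alpha,\beta)=(r/n,2t/n)$ range over a compact subset of $\{0<\beta<2/m,\ \beta/2<\alpha<1/2\}$. For all large $n$,
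\begin{equation*}
N_r^{(n)}(2,m,2t-1)=N_r^{(n)}(2,m,2t)=I_r(X^\star),
\end{equation*}
and for $k=2t$ the maximizer is unique up to isometry. Moreover,
\begin{equation*}
I_r(X^\star)=(1+o(1))\,K\,\frac{1+z^m}{(1-z^2)^m}\,n^{-m/2}e^{nf}.
\end{equation*}
\end{theorem}

For $m=3$, the optimality of $X^\star$ is known~\cite{YB,VWV}.

\begin{proof}
First let $k=2t$. The line $\ell$ passes through the first two vertices of the envelope. By strict concavity, a column of weight at least $2$ contributes at least a positive constant to~\eqref{eq:defect}. So does any distance larger than $k$. Hence there is $\delta>0$ such that every admissible $X$ satisfies
\begin{equation}\label{eq:gap}
\Delta(X)=0\quad\text{or}\quad\Delta(X)\ge\delta.
\end{equation}
After complementing coordinates, each column of weight at most $1$ is $0$ or a unit vector $e_i$. Let $n_0$ and $n_i$ count these columns. If $\Delta(X)=0$, there are no other columns and $n_i+n_{i'}=2t$ for $1\le i<i'\le m$. Since $m\ge3$, this forces $n_i=t$, and $X$ is isometric to $X^\star$. Conversely, $\Delta(X^\star)=0$.

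Suppose now that $\Delta(X)=O(1)$. The same reasoning gives $n_i=t+O(1)$ and $n_0=n-mt+O(1)$, with $O(1)$ other columns. Thus $\EE S=r\one+O(1)$ and
\begin{equation*}
S=U+G_0\one+\sum_{i=1}^mG_i(\one-2e_i).
\end{equation*}
Here $G_0\sim\mathrm{Bin}(n_0,\tau_0)$, $G_i\sim\mathrm{Bin}(n_i,\tau_1)$ and $U$ are independent, and $U-\EE U$ is bounded. The vectors $\one$ and $\one-2e_i$ generate the lattice $\Lambda$ of integer vectors whose entries all have the same parity. Both $S$ and $U$ lie in the coset $(d(0^n,x_i))_i+\Lambda$.

Fix $u$ with $r\one-u$ in this coset, and condition on $U$. The integer solutions $(G_0,\ldots,G_m)$ of $S=r\one-u$ form a progression with difference $(2-m,1,\ldots,1)$. One solution is within $O(1)$ of the mean, because rounding the mean leaves a bounded error in $\Lambda$. Index the progression by $s\in\mathbb Z$ from that solution. Apply the de Moivre--Laplace formula for $|s|\le n^{3/5}$ and Hoeffding's inequality to the remaining terms. This shows that $\Pr(S=r\one-u)$ is asymptotic to
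\begin{equation*}
\frac{\sum_{s\in\mathbb Z}\exp\big(-\frac{s^2}{2n}\big(\frac{(m-2)^2}{V_0}+\frac m{V_1}\big)\big)}{\sqrt{(2\pi n)^{m+1}V_0V_1^m}},
\end{equation*}
and hence
\begin{equation}\label{eq:llt}
\Pr(S=r\one-u)=(1+o(1))Kn^{-m/2}.
\end{equation}

Lemma~\ref{lem:local} allows us to sum~\eqref{eq:llt} in~\eqref{eq:T} by dominated convergence. If $h$ centers have an odd number of ones, the permitted $u$ have one of two complementary parity patterns, with $h$ and $m-h$ odd entries. Therefore
\begin{equation*}
T(X)=(1+o(1))\,K\,\frac{z^h+z^{m-h}}{(1-z^2)^m}\,n^{-m/2}.
\end{equation*}
We have $z^h+z^{m-h}\le1+z^m$, with equality for $X^\star$. This gives the asymptotic formula. A maximizer $X$ has bounded defect by Theorem~\ref{thm:main}, so
\begin{equation*}
1\le I_r(X)/I_r(X^\star)\le(1+o(1))e^{-\Delta(X)}.
\end{equation*}
By~\eqref{eq:gap}, $\Delta(X)=0$ for large $n$.

Finally, let $X$ be a maximizer for $k=2t-1$. Append a parity bit to each center to obtain $\hat X$, whose distances are even and at least $2t$. Let $I_r'(\hat X)$ count the words whose distances to all centers are at most $r$ and congruent to $r$ modulo $2$. Extend each $y\in\{0,1\}^n$ so that its number of ones has the parity of $r$. This rounds every $d(y,x_i)$ up to the parity of $r$, so $I_r(X)=I_r'(\hat X)$.

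We apply the preceding analysis with parameters $(n+1,r,2t)$. The extension $\hat X^\star$ adds a constant column, so it has defect $0$. The count $I_r'$ is obtained by keeping only $u\in2\mathbb Z_{\ge0}^m$ in~\eqref{eq:T}. By~\eqref{eq:llt}, this restricted sum is $(1+o(1))K(1-z^2)^{-m}n^{-m/2}$ for every admissible tuple with even distances and bounded defect. Since
\begin{equation*}
I_r(\hat X)\ge I_r'(\hat X)\ge I_r'(\hat X^\star),
\end{equation*}
Theorem~\ref{thm:main} gives $\Delta(\hat X)=O(1)$, and then~\eqref{eq:gap} gives $\Delta(\hat X)=0$ as before. So $\hat X$ and $\hat X^\star$ are isometric, and $I_r(X)=I_r(X^\star)$.
\end{proof}

\subsection{A growing number of balls}\label{sec:growing}

When $m$ grows, the blocks used above are too long. We choose the centers at random instead, as in the proof that the Johnson bound is tight~\cite{GRS}. Given a saddle point $(\lambda,p)$ for $(\alpha,\beta)$, draw $w\sim p$, let $c$ be a uniformly random row permutation of a standard column of weight $w$, and draw $y\sim P_c$. Call $(c,y)$ the \emph{random pair} for $(\alpha,\beta)$. By symmetry and~\eqref{eq:saddle}, two given entries of $c$ differ with probability $\beta$, a given entry differs from $y$ with probability $\alpha$, and $-\EE\log P_c(y)=f$.

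\begin{theorem}[Uniform estimate]\label{thm:growing}
Let $q,m\ge2$ and $\eta>0$. Suppose that $(\alpha,\beta)=(r/n,k/n)$ and $(\alpha-\eta,\beta+\eta)$ both lie in $\cR_{q,m}$, and that $\log m\le\eta^2n/8$. Then
\begin{equation*}
0\le nf-\log N_r^{(n)}(q,m,k)\le\frac{7\log q}{\eta}\sqrt{n\log m}.
\end{equation*}
\end{theorem}

\begin{proof}
The left inequality is part of Theorem~\ref{thm:main}. Put $\epsilon=\sqrt{2(\log m)/n}\le\eta/2$ and $f'=f_{q,m}(\alpha-\epsilon,\beta+\epsilon)$. Concavity and $0\le f_{q,m}\le\log q$ give $f'\ge f-(\epsilon/\eta)\log q$.

Form $(X,Y)$ from $n$ independent random pairs for $(\alpha-\epsilon,\beta+\epsilon)$. By Hoeffding's inequality, each of the events $d(x_i,x_{i'})<k$ and $d(Y,x_i)>r$ has probability at most $e^{-2n\epsilon^2}=m^{-4}$. Their union has probability at most $1/4$.

Since $\alpha-\epsilon-J(\beta+\epsilon)\ge\eta/2$ and $\eta<1$, inequality~\eqref{eq:lam} gives
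\begin{equation*}
0\le-\log P_c(y)\le\log q+m\lambda\le B:=3(\log q)/\eta.
\end{equation*}
By Chebyshev's inequality, $\prod_jP_{c_j}(Y_j)\le e^{-nf'+B\sqrt n}$ with probability at least $3/4$.

Hence, for some admissible $X$, the words in the intersection whose conditional probability is at most $e^{-nf'+B\sqrt n}$ have total conditional probability at least $1/2$. It follows that
\begin{equation*}
\log I_r(X)\ge nf-\frac{\log q}{\eta}\big(\sqrt{2n\log m}+3\sqrt n\big)-\log2.
\end{equation*}
The claim follows because $\sqrt2+4/\sqrt{\log2}<7$.
\end{proof}

\section{Evaluation of the Rate and Critical Behavior}

\subsection{Adding a ball}

Since $\cR_{2,3}\subset\cR_{2,2}$, the next statement includes the strict inequality observed numerically in~\cite{VWV}.

\begin{proposition}[Strict decrease]
On $\cR_{q,m}\cap\cR_{q,m+1}$, we have $f_{q,m+1}<f_{q,m}$.
\end{proposition}

\begin{proof}
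Let $(c,y)$ be the random pair for $m+1$ balls, and delete the last entry of $c$ to obtain $c'$. Form $Z_{c'}$ and $P_{c'}$ using a minimizer $\lambda'>0$ for $m$ balls. Since $\EE D(c')=\beta$, Lemma~\ref{lem:col}, concavity and Gibbs' inequality give
\begin{align*}
f_{q,m}&\ge m\alpha\lambda'+\EE\log Z_{c'}=-\EE\log P_{c'}(y)\\
&\ge-\EE\log P_c(y)=f_{q,m+1}.
\end{align*}
Equality requires $P_{c'}=P_c$ for every $c$ in the support. As $\beta>0$, some such column contains two symbols $a\ne b$. Its permutations ending in $a$ and in $b$ have the same $P_c$, but their ratios $P_{c'}(a)/P_{c'}(b)$ differ by a factor $e^{2\lambda'}$. So equality is impossible.
\end{proof}

\subsection{Three nonbinary balls}

Let $q\ge3$ and $m=3$. Then $(\beta_0,\beta_1,\beta_2)=(0,2/3,1)$, and a column of weight $w$ contains $w+1$ distinct symbols. With $y=e^\lambda-1$ and $G=q+3y$,
\begin{equation*}
z^{-3}(Z_0,Z_1,Z_2)=(G+3y^2+y^3,\ G+y^2,\ G).
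\end{equation*}
Expanding gives
\begin{equation}\label{eq:cubic}
z^{-9}(Z_1^3-Z_0Z_2^2)=y^3(y^3-3qy-q^2).
\end{equation}
Let $y_q$ be the unique positive root of the last factor, which is simple, and put $\lambda_q=\log(1+y_q)$. For $0<\beta<1$, let $p^+$ be the feasible vector in~\eqref{eq:E} supported on adjacent weights, and let $p^-=(1-\beta,0,\beta)$. Set $\alpha^\pm=\sum_wp_w^\pm\rho_w(\lambda_q)$.

\begin{proposition}[Three phases]
We have $J(\beta)<\alpha^+<\alpha^-<\theta$. For fixed $(\alpha,\beta)\in\cR_{q,3}$, the following hold.
\begin{enumerate}
\item If $\alpha<\alpha^+$, the saddle point has $p=p^+$. If also $\beta<2/3$, an optimal triple has only $O(1)$ columns with three distinct symbols.
\item If $\alpha^+\le\alpha\le\alpha^-$, the rate is affine:
\[
f=3\alpha\lambda_q+(1-\beta)\log Z_0(\lambda_q)+\beta\log Z_2(\lambda_q).
\]
\item If $\alpha>\alpha^-$, the saddle point has $p=p^-$, and an optimal triple has only $O(1)$ columns with exactly two distinct symbols.
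\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:cubic}, the point $(\beta_1,\log Z_1)$ lies strictly below the chord through the other two for $0<\lambda<\lambda_q$, and strictly above it for $\lambda>\lambda_q$. The maximizer in~\eqref{eq:E} is $p^-$ in the first case and $p^+$ in the second. The convex function minimized in~\eqref{eq:f} thus has left derivative $3(\alpha-\alpha^-)$ and right derivative $3(\alpha-\alpha^+)$ at $\lambda_q$. These differ because the root is simple and $p_1^+>0$, so $\alpha^+<\alpha^-$. The outer inequalities follow from $w/3\le\rho_w\le\theta$, where both bounds are strict for $w=0,1$.

In the three cases, the minimum is therefore attained above, at, and below $\lambda_q$, respectively. In the first and third cases, the columns named in the statement lie strictly below $\ell$. Theorem~\ref{thm:main} and~\eqref{eq:defect} bound their number.
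\end{proof}

\subsection{The threshold for constant list size}

Let $q=2$. Fix $0<\beta<1/2$ and $(1-\sqrt{1-2\beta})/2<\alpha<1/2$, so that $\alpha$ exceeds the Johnson radius. Define
\begin{equation*}
\tau=\frac12-\frac{1-2\alpha}{2\sqrt{1-2\beta}},\qquad
\kappa=\frac{\beta(1-2\alpha)}{2(1-2\beta)^{3/2}}\log\frac{1-\tau}{\tau}.
\end{equation*}
Let $L_n(R)$ be the largest $m$ with $N^{(n)}_{\lfloor\alpha n\rfloor}(2,m,\lceil\beta n\rceil)\ge e^{Rn}$. This is the worst-case list size after $\lceil e^{Rn}\rceil$ distinct reads.

\begin{corollary}[List size threshold]
As $m\to\infty$,
\begin{equation}\label{eq:exp}
f_{2,m}(\alpha,\beta)=H(\tau)+\kappa/m+O(m^{-2}).
\end{equation}
There are $b,B>0$, depending only on $\alpha$ and $\beta$, such that for every sufficiently small $\epsilon>0$ and all $n\ge n_0(\alpha,\beta,\epsilon)$,
\begin{equation*}
\Big|L_n(H(\tau)+\epsilon)-\frac\kappa\epsilon\Big|\le B,\quad
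L_n(H(\tau)-\epsilon)\ge e^{b\epsilon^2n}.
\end{equation*}
\end{corollary}

\begin{proof}
Put $s=\sqrt{1-2\beta+2\beta/m}$. By~\eqref{eq:cosh}, the weights in~\eqref{eq:binary} satisfy $s^2=(1-\xi)s_w^2+\xi s_{w+1}^2$, and $s_w-s_{w+1}=2/m$. Hence $J(\beta)=(1-s)/2+O(1/m)$. Also $\beta_W>1/2$. So for some fixed $\eta>0$ and all large $m$, both $(\alpha,\beta)$ and $(\alpha-\eta,\beta+\eta)$ lie in $\cR_{2,m}$, and the minimizing $x=m\lambda/2$ is bounded by~\eqref{eq:lam}.

For bounded $x$, linear interpolation of $y\mapsto\log\cosh(x\sqrt y)$ between $s_{w+1}^2$ and $s_w^2$ has error $O(m^{-2})$. The function $\log(2\cosh xs)-(1-2\alpha)x$ also has a bounded minimizer, given by $\tanh xs=(1-2\alpha)/s$. Evaluating its minimum yields
\begin{equation*}
f_{2,m}=H\Big(\frac12-\frac{1-2\alpha}{2s}\Big)+O(m^{-2}).
\end{equation*}
Expanding in $1/m$ gives~\eqref{eq:exp}. All these estimates are locally uniform in $(\alpha,\beta)$, so rounding $r$ and $k$ is harmless.

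For a large constant $B$ and small $\epsilon$,~\eqref{eq:exp} shows that $f_{2,m}>H(\tau)+\epsilon$ at $m=\lceil\kappa/\epsilon-B\rceil$, and $f_{2,m}<H(\tau)+\epsilon$ at $m=\lfloor\kappa/\epsilon+B\rfloor$. Theorem~\ref{thm:main} and monotonicity in $m$ give the first bound on $L_n$. The second follows from Theorem~\ref{thm:growing} with $m=\lceil e^{b\epsilon^2n}\rceil$ and $7\sqrt b\log2<\eta$.
\end{proof}

\subsection{The critical window}

For $k=2t$ and $r=t+C$ with $C$ fixed, the bound $O(n^{3C})$ is stated in~\cite{VWV} for three binary balls. We show that it is tight when $t$ is linear in $n$, and find the exponent for more balls.

\begin{proposition}[Critical exponent]
Fix integers $q\ge2$, $m\ge3$ and $C\ge0$, and fix $\epsilon>0$. For $\epsilon n\le t\le n/m$,
\begin{equation*}
N_{t+C}^{(n)}(q,m,2t)=\Theta\big(n^{C+2\lfloor C/(m-2)\rfloor}\big).
\end{equation*}
\end{proposition}

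\begin{proof}
Put $b=\lfloor C/(m-2)\rfloor$. For $X^\star$, choose $b$ ones in each support and $C-(m-2)b$ further ones in the first. The resulting word has $C+2b$ ones and is within $t+C$ of every center. This gives the lower bound.

Conversely, let $X$ be admissible and let $y$ lie in the intersection. For $i\ne i'$,
\begin{equation}\label{eq:tri}
d(y,x_i)+d(y,x_{i'})-d(x_i,x_{i'})\le2C.
\end{equation}
Every coordinate contributes a nonnegative amount to the left side. It contributes at least $1$ if $y$ differs from both centers there, and $2$ if those centers also agree. In a column of weight at least $2$, the word $y$ differs from at least two centers. So there are at most $2C\binom m2$ such columns.

Each other column has a unique majority symbol. Suppose that $y$ differs from it in $h$ columns, and that $x_i$ holds the minority symbol in $a_i$ of these. Order the centers so that $a_1\le\cdots\le a_m$. By~\eqref{eq:tri},
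\begin{equation*}
(m-2)a_2\le a_3+\cdots+a_m\le h-a_1-a_2\le C.
\end{equation*}
Thus $a_1\le a_2\le b$ and $h\le C+2b$, which leaves $O(n^{C+2b})$ choices for $y$.
\end{proof}

We have not determined the order of growth on the rest of the boundary of $\cR_{q,m}$, nor the leading constant outside the range of Theorem~\ref{thm:exact}.

\end{document}
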